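# Sharp Bounds on the Size and Total Weight of Multiparameter Persistent Homology Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent homology describes a filtered complex with $N$ cells by at most $N$ bars. With $n$ filtration parameters, bars give way to the summands of a decomposition, which the S-CDR representations of Loiseaux, Carrière and Blumberg average with weights $w^p$. We ask how large the normalizing constant of this average can be. For $p=0$, this is the number of summands. We show that the worst case has order $N^{\max(1,(n-1-p)/2)}$ for true decompositions and $N^{\max(1,(n-p)/2)}$ for candidate decompositions. In particular, persistent homology has at most $N$ summands for up to three parameters, and no linear bound holds for four. We also extend the total persistence theorem for Lipschitz functions to two and three parameters with its original exponent, and prove that no exponent works for all $n$. Finally, we determine how the Lipschitz constants of S-CDRs grow with $N$ on interval decomposable homology.

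## 1 Introduction

Topological Data Analysis describes the shape of data through the persistence barcodes of filtrations. Two size bounds make barcodes usable. A complex with $N$ cells produces at most $N$ bars. For a Lipschitz function on a compact $d$-dimensional polyhedron, the $p$th powers of the finite bar lengths are summable whenever $p>d$. The second fact is the *total persistence theorem* [5].

When $n$ parameters vary at once [4], bars are replaced by direct summands, either of the homology module itself or of a *candidate decomposition* into intervals [11]. Loiseaux, Carrière and Blumberg [12] turn such a sum $\mathbb M=\bigoplus_{l=1}^m M_l$ into the function

$$V_{p,\delta}(\mathbb M)=\frac{\sum_l w(M_l)^p\,\phi_\delta(M_l)}{\sum_l w(M_l)^p},\tag{1}$$

called an S-CDR. Here $w$ is the interleaving distance to zero and $\phi_\delta$ is a local shape descriptor. The cost of evaluating (1) grows with $m$, and its stability constant for $p=1$ depends on the inverse of the mean weight [12, Theorem 1]. For an infinite decomposition, the denominator might not even converge. This raises the question studied here: *how large can the denominator of (1) be, in terms of the data?*

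**Contributions.**

- We find its exact order of growth in $N$ for every $n$ and $p$, for both true and candidate decompositions (Theorems 1 and 2). The number of summands is linear in $N$ precisely for $n\le3$ in the first case, and for $n\le2$ in the second.
- We prove that it is finite for Lipschitz functions when $p>d+\max(0,n-3)$, and that some dependence on $n$ is necessary (Theorem 3).
- We deduce Lipschitz constants for $V_{p,\delta}$, for all $p\ge1$, whose growth in $N$ is optimal on interval decomposable homology (Theorem 4).

**Related work.** The best earlier bound we know on the number of summands comes from counting generators. Cycle modules are free in two parameters (see [10]), so slicing gives at most $N^{n-1}$ generators. This order is attained (Appendix B), so counting generators cannot give our bounds. Other size results concern Betti numbers [2, 8] and signed decompositions [3]. Closest in spirit, Kim, Kim and Lee [9] show that generalized persistence diagrams can have super-polynomial size. For interval decomposable modules these diagrams are barcodes, and we determine the maximal number of bars. We know of no earlier superlinear lower bound on the number of summands, and of no version of [5] for summands in several parameters.

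**Outline.** Section 2 fixes notation. Section 3 states the bounds, Section 4 applies them to S-CDRs, and Section 5 concludes. All proofs are in the appendices.

## 2 Background

**Multiparameter persistent homology.** Fix $n\ge2$, a field $\Bbbk$ and a degree $k$. A *multifiltration of size $N$* is a CW complex $S$ with at most $N$ cells, each with a grade $f(\sigma)\in[0,\infty)^n$, such that every $S(x)=\{\sigma:f(\sigma)\le x\}$ is a subcomplex. Its homology is the module $x\mapsto H_k(S(x);\Bbbk)$. To keep weights finite, we restrict all modules to $\square=[0,1)^n$ and extend them by zero. We write $e_i$ for the coordinate vectors, $\mathbf 1=\sum_ie_i$ and $|a|=\sum_ia_i$.

A module is *finite* if it is pointwise finite-dimensional and some finite grid cuts $\square$ into half-open *tiles* inside which all transition maps are isomorphisms. Its summands are then finite for the same grid.

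**Decompositions.** A *true decomposition* is any expression of the homology as a direct sum of nonzero modules, for instance indecomposable ones.

An *interval module* equals $\Bbbk$, with identity maps, on an order-convex and order-connected set, and vanishes elsewhere. A *candidate decomposition* is a finite module that is a direct sum of interval modules and has the same barcode as the homology on every line of direction $\mathbf 1$. It must agree with the homology whenever the latter is interval decomposable. This is the notion of [11] with all diagonal lines in place of a sample. The barcode condition holds whenever the rank invariant is preserved.

**Distances.** Let $d_{\rm I}$ be the interleaving distance. The bottleneck distance $d_{\rm B}$ between two finite direct sums is the infimum of the $\varepsilon$ for which their summands, padded with zeros, can be matched in $\varepsilon$-interleaved pairs. The *weight* of a module is

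$$w(M)=d_{\rm I}(M,0)=\sup\{\varepsilon\ge0:M(x-\varepsilon\mathbf 1)\to M(x+\varepsilon\mathbf 1)\text{ is nonzero for some }x\}\le\tfrac12 .$$

**S-CDRs.** Let $R$ be the cube of center $x$ and side $2\delta$. For an interval module with support $I$, the value of $\phi_\delta$ at $x$ is one of the three choices of [12]:

- (a) $w(I\cap R)/\delta$;
- (b) $\operatorname{vol}(I\cap R)/\operatorname{vol}R$;
- (c) the supremum of the volumes of cubes in $I\cap R$, divided by $\operatorname{vol}R$.

All three lie in $[0,1]$.

## 3 The total weight of a decomposition

**Definition 1.** For $p\ge0$, the *total $p$-weight* of $\bigoplus_lM_l$ is $W_p=\sum_lw(M_l)^p$. In particular, $W_0$ is the number of summands.

### 3.1 Finite complexes

**Theorem 1.** *For a multifiltration of size $N$ and any $p\ge0$,*

$$W_p\le n\,N^{\max(1,\,(n-1-p)/2)}\quad\text{for every true decomposition,}$$

$$W_p\le n\,N^{\max(1,\,(n-p)/2)}\quad\text{for every candidate decomposition.}$$

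*If $n\le3$, a true decomposition has at most $N$ summands.*

The proof is in Appendix A. It rests on one observation: a class that is born along one axis and dies along another requires a single cell carrying both critical values.

**Theorem 2.** *For all $n\ge2$ and $p\ge0$ there is $c>0$ such that, for all large $N$, there are multifiltrations of size $N$ of each of the following kinds.*

1. *Over any field, a CW complex whose $H_3$ is a direct sum of cubes, with $W_p\ge cN^{\max(1,(n-1-p)/2)}$.*
2. *Over $\mathbb Z/2$, a simplicial complex of dimension at most $4$, filtered by a function on its vertices, whose $H_3$ has a true decomposition satisfying the same inequality.*
3. *Over any field, a simplicial complex of dimension at most $2$ whose $H_1$ has a candidate decomposition that preserves the rank invariant and has $W_p\ge cN^{\max(1,(n-p)/2)}$.*

The constructions are in Appendix B. The resulting worst-case orders are as follows.

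| | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
|---|---|---|---|---|
| Generators | $N$ | $N^2$ | $N^3$ | $N^4$ |
| $W_0$, true | $N$ | $N$ | $N^{3/2}$ | $N^2$ |
| $W_0$, candidate | $N$ | $N^{3/2}$ | $N^2$ | $N^{5/2}$ |
| $W_1$, true | $N$ | $N$ | $N$ | $N^{3/2}$ |
| $W_1$, candidate | $N$ | $N$ | $N^{3/2}$ | $N^2$ |

**Remark 1.** Superlinear growth requires ties. If no value of any coordinate of $f$ is shared by more than $\tau$ cells, then $W_0\le nN\tau^{n-2}$ for both kinds of decomposition (Appendix A).

### 3.2 Lipschitz functions

Let $X$ be a compact polyhedron of dimension $d\ge1$, and let $f:X\to[0,\infty)^n$ be Lipschitz. We now consider the singular homology of the sets $\{f\le x\}$, and allow infinite direct sums.

**Theorem 3.**

1. *Every true decomposition has $W_p<\infty$ for $p>d+\max(0,n-3)$.*
2. *For every even $n\ge4$, there is a Lipschitz function on $S^1\times[0,1]^3$ whose $H_1$ has a true decomposition with $W_p=\infty$ for all $p<n/2$.*

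For $n\le3$, the threshold is therefore that of [5]. It cannot be lowered: a single coordinate with disjoint conical wells of radii $r_j$ gives weights proportional to $r_j$, and one can fit such wells with $\sum_jr_j^p=\infty$ for all $p<d$. By part 2, the threshold $d$ fails for $n=10$.

Part 1 does not follow from Theorem 1 by approximation, because arbitrarily small perturbations of a module can merge all its summands [1]. The proof in Appendix C instead charges each heavy summand to a cell at some dyadic scale.

## 4 Stability constants of S-CDRs

Put $q=\max(2,n-1)$ for true decompositions and $q=n$ for candidate decompositions. For $p\ge1$, let

$$\lambda=\frac{q}{2p}\quad\text{if }p\le q,\qquad\qquad\lambda=\frac1{p-q+2}\quad\text{if }p\ge q .$$

**Theorem 4.** *Let $p\ge1$, $0<\delta<1/2$ and $0<\kappa\le2^{-p}$. Let $\mathbb M,\mathbb M'$ be candidate decompositions for two multifiltrations of size $N$, both with $W_p\ge\kappa$. Then*

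$$\|V_{p,\delta}(\mathbb M)-V_{p,\delta}(\mathbb M')\|_\infty\le\Big(\frac n\delta+c_{n,p,\kappa}N^{\lambda}\Big)\,d_{\rm B}(\mathbb M,\mathbb M').$$

*If both are also true decompositions, one may use $q=\max(2,n-1)$, and this exponent $\lambda$ is optimal.*

The proof is in Appendix D. A single large summand is enough for the hypothesis $W_p\ge\kappa$, which replaces the bound on the mean weight assumed in [12]. For $p=1$ and $n\ge3$, the best constant on interval decomposable homology has order $N^{(n-1)/2}$.

## 5 Conclusion

The two basic size bounds for barcodes remain valid for direct summands in up to three parameters, and both eventually fail. For finite complexes, we have determined the exact rate of failure. Preserving the rank invariant allows a further factor $\sqrt N$ in the number of summands as soon as $n\ge3$.

**Limitations.** (1) Each cell enters at a single grade. (2) Our candidate decompositions match all diagonal barcodes, so Theorem 1 does not directly cover those computed from a coarse sample of lines. (3) Theorem 2(3) shows that some candidate decomposition is large, and does not show that all are.

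**Future work.** (1) The optimal exponent for true decompositions in degrees $1$ and $2$ is open. (2) For $n\ge4$, Theorem 3 leaves a gap for the critical exponent of Lipschitz functions.

## A Proof of Theorem 1

Choose a grid, with $T$ steps in each direction, that contains the grades of all cells in $\square$ and for which the decomposition is finite. Discard the cells graded outside $\square$. All modules become $\mathbb Z^n$-modules vanishing outside the *box* $\{0,\dots,T-1\}^n$. Let $P$ be the homology.

For axes $i\ne j$, steps $u,v\ge1$ and any $\mathbb Z^n$-module $M$, define

$$E_M(a)=\ker\big(M(a)\to M(a+ve_j)\big),\qquad G_M(a)=\operatorname{coker}\big(E_M(a-ue_i)\to E_M(a)\big).$$

These are modules, functorial in $M$ and compatible with direct sums.

A *$j$-marker* is either a $(k+1)$-cell placed at its grade, or a $k$-cell placed at its grade with the $j$th coordinate replaced by $T$. There are at most $N$ of them. The first part of the next lemma is a Morse-type inequality (compare [8]).

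**Lemma 1.** *Let $\Sigma$ be the set of $j$-markers whose position $g$ satisfies $s-u<g_i\le s$ and $t<g_j\le t+v$.*

1. *If $(a_i,a_j)=(s,t)$, then $\dim G_P(a)\le|\Sigma|$.*
2. *Restrict $G_P$ to a line in $\{a_i=s,\ a_j=t\}$ parallel to a third axis. No subquotient of this restriction is a direct sum of more than $|\Sigma|$ nonzero modules.*

*Proof.* Only points $a$ of the box matter.

Suppose that $t+v<T$. Let $\Lambda(a)$ be the space of $(k+1)$-chains $c$ of $S(a+ve_j)$ with $\partial c$ in $S(a)$. The map $c\mapsto[\partial c]$ sends $\Lambda(a)$ onto $E_P(a)$. If $c$ involves no cell of $\Sigma$, then $c=c'+c''$ with $c'$ in $S(a)$ and $c''$ in $S(a-ue_i+ve_j)$. The cycle $\partial c''=\partial c-\partial c'$ lies in the intersection of these two complexes, which is $S(a-ue_i)$. It represents an element of $E_P(a-ue_i)$ with image $[\partial c]$. Hence $c$ maps to zero in $G_P(a)$.

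Suppose that $t+v\ge T$. Then $E_P=P$ at both $a$ and $a-ue_i$. Let $\Lambda(a)$ be the space of $k$-cycles of $S(a)$. A cycle involving no cell of $\Sigma$ lies in $S(a-ue_i)$, so it again maps to zero in $G_P(a)$.

In both cases $G_P(a)$ is a quotient, naturally in $a$, of the projection of $\Lambda(a)$ to $\Bbbk^\Sigma$. This proves (1).

Along the line, these projections form an increasing sequence of subspaces of $\Bbbk^\Sigma$. Any subquotient is a quotient of another such sequence, so it has at most $|\Sigma|$ generators. The minimal number of generators is additive over direct sums, which proves (2). ∎

In the rest of this appendix, $u=v=1$. Let $\mu^{ij}_M(a)$ be the multiplicity of the bar supported on the middle term alone in

$$M(a-e_i)\to M(a)\to M(a+e_j).$$

**Lemma 2.** *For a true or candidate decomposition, $\sum_l\mu^{ij}_{M_l}(a)$ is at most the number of $j$-markers with $(g_i,g_j)=(a_i,a_j+1)$.*

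*Proof.* Choose $x$ in the tile $a$, at a small distance $\eta$ from its lower $i$-face and from its upper $j$-face, and central in the other coordinates. Then $x-2\eta\mathbf 1$, $x$ and $x+2\eta\mathbf 1$ lie in the tiles $a-e_i$, $a$ and $a+e_j$, where tiles outside $\square$ carry zero. So $\mu^{ij}(a)$ is determined by a diagonal barcode, and the sum equals $\mu^{ij}_P(a)$.

This number is the dimension of $E_P(a)$ modulo its intersection with the image of $P(a-e_i)$. It is at most $\dim G_P(a)$, and Lemma 1(1) applies. ∎

*Proof of Theorem 1.* An *$r$-slice* is obtained by fixing the last $n-r$ coordinates. Let $m_r$ be the largest number of summands that are nonzero on one $r$-slice.

**Summands ending at a given level.** Fix an $r$-slice with $r\ge2$, and call its subsets $\{a_r=t\}$ *levels*. Let $\nu_t$ count the $r$-markers with $g_r=t+1$, and let $\nu_{s,t}$ count those that also have $g_1=s$. Thus $\sum_t\nu_t\le N$.

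Let $b_t$ count the summands whose highest nonzero level is $t$. For each of them, choose a minimal point $a$ of its support in that level, and call it the *anchor*. Then $M_l(a+e_r)=0$, and $M_l(a-e_i)=0$ for all $i<r$. For the axes $(i,r)$, it follows that

$$\mu^{ir}_{M_l}(a)=\dim G_{M_l}(a)=\dim M_l(a)\ge1 .$$

By Lemma 2, each coordinate $a_i$ of an anchor, with $i<r$, takes at most $\nu_t$ values. Moreover, at most $\nu_{a_1,t}$ summands share the anchor $a$. Therefore

$$b_t\le\nu_t^{\,r-2}\sum_s\nu_{s,t}=\nu_t^{\,r-1}.\tag{2}$$

For a true decomposition, $G_P=\bigoplus_lG_{M_l}$. If $r\ge3$, apply Lemma 1(2) with the axes $(1,r)$. A line of level $t$ parallel to $e_2$, with first coordinate $s$, carries the anchors of at most $\nu_{s,t}$ summands. This saves one factor:

$$b_t\le\nu_t^{\,r-2}.\tag{3}$$

**Counting summands.** By (2), $m_2\le N$. By (3), $m_3\le N$ for true decompositions.

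For $r\ge3$, at most $\sqrt N$ levels have $\nu_t>\sqrt N$, and each of them has $b_t\le m_{r-1}$. Using (2) on the other levels gives

$$m_r\le\sqrt N\,m_{r-1}+N^{r/2},\qquad\text{so}\qquad m_r\le(r-1)N^{r/2}.$$

Using (3) instead gives $m_r\le(r-2)N^{(r-1)/2}$ for true decompositions. With $q$ as in Section 4, we have $W_0\le nN^{q/2}$ in all cases.

**Weights.** For every $\varepsilon<w(M_l)$, the summand $M_l$ is nonzero throughout some cube of side $2\varepsilon$. At most $N$ summands are nonzero once the last $q-2$ coordinates are fixed. Integrating over these coordinates gives $W_{q-2}\le N$.

For $p\ge q-2$, we get $W_p\le N$ because $w\le1$. For $0\le p<q-2$, Hölder's inequality gives

$$W_p\le W_0^{\,1-p/(q-2)}\,W_{q-2}^{\,p/(q-2)}\le nN^{(q-p)/2}.\qquad∎$$

Under the hypothesis of Remark 1, $\nu_t\le\tau$ for $t<T-1$. Then (2) gives $m_r\le m_{r-1}+N\tau^{r-2}$, which proves the remark.

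## B Proof of Theorem 2

Disjoint spheres of grade $0$ give $W_p\ge cN$. It remains to build complexes of size $O(T^2)$ with $\Omega(T^{n-1})$ cubical summands in parts 1 and 2, and $\Omega(T^n)$ in part 3. Implicit constants depend on $n$. We use integer grades at most $T+1$ and finally divide them by $T+2$, so that each cube has weight $1/(2T+4)$.

### B.1 A product construction

Consider a matrix $A$ over the prime field, with integer entries in characteristic $0$, whose columns have grades. Let $F(a)$ be the subspace of its domain spanned by the basis vectors of grade at most $a$.

Take a wedge of circles of grade $0$, one for each row. Attach a disc for each column, at the grade of that column, along an integer lift of its entries. At $a$, this connected $2$-complex has $H_2=\ker A|_{F(a)}$ and $H_1=\operatorname{coker}A|_{F(a)}$, up to extension of scalars.

Given two such matrices $A_-,A_+$, take the product of the two complexes, and grade each product cell by the coordinatewise maximum. Sublevel sets are products. If $z_\pm(a)$ and $c_\pm(a)$ are the dimensions of the kernels and cokernels, the Künneth formula gives

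$$\dim H_3(a)=z_-(a)\,c_+(a)+c_-(a)\,z_+(a).\tag{4}$$

Suppose that a module is nonzero at $a$ and zero at every $a\pm e_i$. Then all maps between $a$ and other points vanish, so the tile $a$ supports a direct summand.

*Proof of part 1.* We use Hermite interpolation, as in the codes of [13]. Let $\mathbb K$ be an extension of the prime field, of degree $h\le\lceil\log_2n\rceil$, containing distinct elements $\zeta_1,\dots,\zeta_n$. In characteristic $0$, take $\mathbb K=\mathbb Q$ and $\zeta_i=i$.

Let $F$ have a $\mathbb K$-basis indexed by the pairs $(i,\beta)$ with $1\le i\le n$ and $0\le\beta<2T+2$. Give $(i,\beta)$ the grade $(\lfloor\beta/2\rfloor+1)e_i$. Let $A_\pm$ send it to the functional extracting the coefficient of $(Z-\zeta_i)^\beta$ from polynomials in $\mathbb K[Z]$ of degree less than $2T\pm1$.

The transpose of $A_\pm|_{F(a)}$ is reduction modulo $\prod_i(Z-\zeta_i)^{2a_i}$, which has rank $\min(2|a|,2T\pm1)$. Over the prime field, therefore,

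$$z_\pm(a)=h\big(2|a|-(2T\pm1)\big)_+,\qquad c_\pm(a)=h\big((2T\pm1)-2|a|\big)_+ .$$

By (4), $H_3(a)$ has dimension $h^2$ if $|a|=T$, and vanishes otherwise. It is a direct sum of $h^2\binom{T+n-1}{n-1}$ cubes. Each factor has $O(T)$ cells. ∎

The module $H_2$ of the first factor needs a generator at every point with $|a|=T$. This shows that the order $N^{n-1}$ for generators is attained.

### B.2 Simplicial complexes

The matrices above are too dense to triangulate with $O(T)$ simplices. We replace them by random ones, adapting the idea from [6] of placing a random map between an encoder and its transpose.

We use Gallager's theorem [7] in the following form. There are $c_0,\gamma>0$ such that, for every large $D$, some binary linear code has length $\ell\le c_0D$, dimension at least $D$, minimum distance at least $\gamma D$, and a parity-check matrix with at most $c_0D$ ones.

*Proof of part 2.* Fix $h$ with $2^h\ge32n$. Let $F=\mathbb F_2^D$, with $2h$ basis vectors of grade $se_i$ for each $i\le n$ and $1\le s\le T+1$. Thus $D=2hn(T+1)$ and $\dim F(a)=2h|a|$.

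**The random maps.** Complete a maximal independent set of parity-check rows by unit rows, placed first, to an invertible $\ell\times\ell$ matrix $L$. Let $\iota:F\to\mathbb F_2^\ell$ be the inclusion of the first $D$ coordinates. Then $C=L^{-1}\iota$ sends nonzero vectors to nonzero codewords.

Let $\Xi$ be an $\ell\times\ell$ matrix whose entries are independently $1$ with probability $\theta=1/(\gamma^2D)$, which is at most $1/2$ for large $T$. Put $A=C^\top\Xi C$. Let $A_\pm$ consist of the first $r_\pm=2hT\pm h$ rows of $A$.

For nonzero $x,y\in F$, the scalar $y^\top Ax$ is a sum of at least $\gamma^2D^2$ distinct entries of $\Xi$. Hence

$$0\le\mathbb E\,(-1)^{y^\top Ax}\le(1-2\theta)^{\gamma^2D^2}\le2^{-D}.$$

By averaging over characters, any $r$ prescribed coordinates of $Ax$ all vanish with probability at most $2^{-r}+2^{-D}\le2^{1-r}$. The same holds for $A^\top y$.

**Good points.** Call $a\ge0$ with $|a|=T$ *good* if $A_-$ is injective on $F(a-e_i)$ whenever $a_i>0$, and $A_+$ is surjective on every $F(a+e_i)$. These subspaces have dimensions $r_--h$ and $r_++h$. A union bound over nonzero vectors shows that each condition fails with probability at most $2^{1-h}$. So $a$ is good with probability at least $7/8$.

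By Markov's inequality, more than half of the points are bad with probability at most $1/4$. Likewise, $\Xi$ has more than $4\theta\ell^2$ ones with probability at most $1/4$. Fix $\Xi$ avoiding both events. It has $O(T)$ ones.

At a good point, $z_-(a)$ and $c_+(a)$ are at least $h$. Since $A_-$ is a projection of $A_+$, both kernels vanish at $a-e_i$ and both cokernels vanish at $a+e_i$. By (4), each good point gives a cubical summand.

**A sparse model.** Replace $A_\pm$ by the map

$$(y,y',x)\longmapsto(Ly+\iota x,\ \ \Xi y+L^\top y',\ \ \pi_\pm y'),$$

where $y,y'\in\mathbb F_2^\ell$ have grade $0$ and $\pi_\pm$ keeps the first $r_\pm$ coordinates. Eliminating $y$ and $y'$ shows that $z_\pm$ is unchanged. By rank–nullity, so is $c_\pm$.

The new matrix has $O(T)$ rows, columns and ones, and no zero column. Triangulate each circle with three edges, and each disc with a collar of new vertices and a central cone. This takes $O(T)$ simplices.

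The barycentric subdivision of the product then has $O(T^2)$ simplices. Each simplex is a chain of cells and enters with the largest one, that is, at the maximum of the grades of its vertices. ∎

### B.3 Candidate decompositions

*Proof of part 3.* Work on $\{0,\dots,T\}^n$. For all $1\le i,j\le n$ and $1\le s,t\le T$, take a separate triangle whose boundary enters at $se_i$ and whose interior enters at $\max(se_i,te_j)$. Its $H_1$ is the indicator module of $\{a_i\ge s,\ a_j<t\}$. The union has $7n^2T^2$ simplices. For $a\le b$, its transition map has rank

$$|a|\,(nT-|b|).$$

The direct sum of the indicator modules of the sets $\{u\le|a|\le v\}$, over $1\le u\le v\le nT-1$, has the same ranks. These sets are convex, so their components are intervals. The sets with $u=v$ are antichains, and together they give $(T+1)^n-2$ one-point summands. At least $T^n-1$ of these avoid the upper faces of the grid, and so become cubes.

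It remains to make the homology not interval decomposable. Add a separate wedge of three circles, with base point of grade $0$, entering at $2e_1$, $e_1+e_2$ and $2e_2$. Attach a disc along their product at $2e_1+2e_2$. The new $H_1$ is a submodule of the constant module $\Bbbk^2$, generated by three distinct lines. Its endomorphisms preserve these lines and are therefore scalar. So it is indecomposable and is not an interval module, and the Krull–Schmidt theorem shows that the total homology is not interval decomposable.

The maps of the new summand are injective. Its rank invariant is therefore that of the two intervals on which its dimension is at least $1$ and at least $2$. Adding these two intervals gives the required candidate decomposition. ∎

## C Proof of Theorem 3

*Proof of part 1.* If $n=2$, add a zero coordinate to $f$, which changes no weight. So assume $n\ge3$.

Let $T=2^J$ with $J\ge1$. Triangulate $X$ with $N=O(T^d)$ simplices, on each of which every coordinate of $f$ varies by at most $1/T$. Give $\sigma$ the grade $\lceil T\max_\sigma f\rceil$, taken coordinatewise. Then

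$$S(a)\subseteq\{f\le a/T\}\subseteq S(a+\mathbf 1).$$

Let $M=\bigoplus_lM_l$ be the homology of $f$ sampled at the points $a/T$, and let $P$ be the homology of $S$. Both vanish outside the box. The shift $M\to M(\cdot+\mathbf 1)$ factors through $P(\cdot+\mathbf 1)$.

**Few summands fail a test.** A *test* is a triple $(u,v,a)$ such that:

- $u,v\in\{1,2,4,\dots,T\}$, and $a$ is in the box;
- $u$ divides $a_1+1$;
- $a_3\equiv\rho\pmod v$ for some $0\le\rho\le J^2$.

Form $E$ and $G$ with the axes $(1,3)$ and the steps $(u+1,v)$. The summand $M_l$ *passes* the test if $G_{M_l}(a)\to G_{M_l}(a+\mathbf 1)$ is zero.

The image of $G_M\to G_M(\cdot+\mathbf 1)$ is the direct sum of the corresponding images for the $M_l$. It is also a subquotient of $G_P(\cdot+\mathbf 1)$. Group together the tests that differ only in $a_2$. By Lemma 1(2), the number of summands failing some test in a group is at most the number of $3$-markers with

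$$a_1-u<g_1\le a_1+1,\qquad a_3+1<g_3\le a_3+1+v .$$

For given $u$ and $v$, a marker is counted for at most two values of $a_1$, at most $J^2+1$ values of $a_3$, and $T^{n-3}$ values of $(a_4,\dots,a_n)$. So the number of summands failing any test is at most

$$2(J+1)^2(J^2+1)\,N\,T^{n-3}=O\big(J^4\,2^{J(d+n-3)}\big).\tag{5}$$

**The other summands are light.** Suppose that $M_l$ passes every test. Say that an element *dies at* $b$ if its image in $M_l(b)$ is zero.

*Claim.* Let $z\in M_l(a)$ die at $a+ve_3$, where $v\le T$ is a power of two. Suppose that $a_1+1\ge0$ has at most $h$ ones in binary, and that $a_3\equiv\rho\pmod v$ with $0\le\rho\le J^2-h$. Then $z$ dies at $a+h\mathbf 1$.

We use induction on $h$. If $a$ is outside the box then $z=0$, and this covers $h=0$. Otherwise, let $u$ be the largest power of two dividing $a_1+1$. By the test $(u,v,a)$, the image of $z$ at $a+\mathbf 1$ comes from some $z'\in E_{M_l}(a')$, where $a'=a+\mathbf 1-(u+1)e_1$. Now $a'_1+1=a_1+1-u$ has at most $h-1$ ones, and $a'_3=a_3+1$. By induction, $z'$ dies at $a'+(h-1)\mathbf 1\le a+h\mathbf 1$. This proves the claim.

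Now take any $z\in M_l(a)$ with $a$ in the box. Write $T-a_3=v_1+\dots+v_r$ as a sum of $r\le J$ strictly decreasing powers of two. For $0\le i\le r$, put

$$t_i=T-v_1-\dots-v_i,\qquad b^{(i)}=a+(t_i-a_3)e_3+iJ\mathbf 1 .$$

The element $z$ dies at $b^{(0)}$, which is outside the box. Suppose that it dies at $b^{(i-1)}$, and consider its image at $b^{(i-1)}-v_ie_3$. If this point is outside the box, the image is already zero. Otherwise the claim applies with $h=J$, because the third coordinate is $t_i+(i-1)J$ and $v_i$ divides $t_i$. In both cases, $z$ dies at $b^{(i)}$.

Hence $z$ dies at $a+J^2\mathbf 1$. Rounding points of $\square$ up to the grid gives $w(M_l)\le(J^2+1)/(2T)\le J^22^{-J}$.

**Conclusion.** For each summand of positive weight, take the least $J$ with $w(M_l)>J^22^{-J}$. Then $J\ge2$ and $w(M_l)\le2J^22^{-J}$. By (5),

$$W_p=O\Big(\sum_JJ^{4+2p}\,2^{J(d+n-3-p)}\Big),$$

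which is finite for $p>d+n-3$. ∎

*Proof of part 2.* Write $n=2r$ and $x=(x^{(1)},\dots,x^{(r)})$ with $x^{(i)}\in\mathbb R^2$.

**Two staircases.** Let $\varepsilon_j$ be proportional to $1/(j\log^2(j+1))$, with $\sum_{j\ge1}\varepsilon_j=1/2$. Put $t_j=\varepsilon_1+\dots+\varepsilon_j$ and

$$Q_j=[t_{j-1},t_j)\times[\tfrac12-t_j,\tfrac12-t_{j-1}).$$

Let $\alpha$ be the path from $(0,\frac12)$ to $(\frac12,0)$ along the left and bottom sides of these squares. Let $\alpha'$ follow their top and right sides. Both have length $1$. The upsets $U$ and $U'$ that they generate satisfy $U\setminus U'=\bigcup_jQ_j$.

**Strips.** Given a Lipschitz path $\Gamma:[0,1]\to[0,\frac12]^n$, filter the strip $[0,1]\times[-1,1]$ by $(s,y)\mapsto(\Gamma(s)-|y|\mathbf 1)_+$. This function vanishes on the ends $y=\pm1$. Its sublevel set at $x\in\square$ is

$$\{(s,y):|y|\ge\max_i(\Gamma_i(s)-x_i)_+\}.$$

This set consists of two discs glued along $K=\{s:\Gamma(s)\le x\}$.

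Form an annulus $X_1$ by gluing $r$ strips end to end, the $i$th carrying $\alpha$ in the $i$th coordinate plane. In each strip, $K$ is empty or a closed interval, because both coordinates of $\alpha$ are monotone. If no $K$ is empty, the inclusion of the sublevel set in $X_1$ is a homotopy equivalence. Otherwise the components of the sublevel set are contractible. So $H_1(X_1)$ is the indicator module of $U^r$.

Let $X_2$ be a single strip whose path traverses $\alpha'$ in each of the $r$ planes in turn. Between two planes, the path follows straight segments through $\frac12\mathbf 1$. Each point of these segments dominates an endpoint of a copy of $\alpha'$. So $K$ is empty exactly when no $x^{(i)}$ lies in $U'$, and $\tilde H_0(X_2)$ is the indicator module of this condition.

**The product.** Filter $X_1\times X_2\cong S^1\times[0,1]^3$ by the coordinatewise maximum. A base point of grade $0$ splits $H_0(X_2)$. By the Künneth formula, the pointwise tensor product $H_1(X_1)\otimes\tilde H_0(X_2)$ is then a direct summand of $H_1$.

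This summand is the direct sum of the pairwise incomparable boxes $Q_{j_1}\times\dots\times Q_{j_r}$. At least $j^{r-1}$ of them have weight $\varepsilon_j/2$. Thus $W_p\ge\sum_jj^{r-1}(\varepsilon_j/2)^p$, which diverges for $p<r$. ∎

## D Proof of Theorem 4

**Single intervals.** Let $I$ and $I'$ be $\varepsilon$-interleaved, and let $b,b'\in I$ with $b+2\varepsilon\mathbf 1\le b'$. The nonzero map of $I$ from $b$ to $b'$ factors through the map of $I'$ from $b+\varepsilon\mathbf 1$ to $b'-\varepsilon\mathbf 1$. Hence a diagonal segment or cube in $I\cap R$, trimmed by $\varepsilon$ at both ends, lies in $I'\cap R$.

In the coordinates $(x_i-x_n)_{i<n}$, the diagonal lines meeting $R$ have measure $n(2\delta)^{n-1}$. It follows that $\|\phi_\delta(I)-\phi_\delta(I')\|_\infty\le n\varepsilon/\delta$ for all three choices of $\phi_\delta$.

**Upper bound.** We begin with the estimate that [12] uses for $p=1$. Let $\varepsilon>d_{\rm B}(\mathbb M,\mathbb M')$, and match the summands so that each pair is $\varepsilon$-interleaved. Their weights satisfy $|w_l-w'_l|\le\varepsilon$. Since $0\le\phi_\delta\le1$,

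$$\|V_{p,\delta}(\mathbb M)-V_{p,\delta}(\mathbb M')\|_\infty\le\frac{n\varepsilon}\delta+\frac{2\sum_l|w_l^p-(w'_l)^p|}{\max(W_p,W'_p)}\le\frac{n\varepsilon}\delta+2p\varepsilon\Big(\frac{W_{p-1}}{W_p}+\frac{W'_{p-1}}{W'_p}\Big).$$

For $0\le j\le p-1$, Hölder's inequality gives $W_{p-1}/W_p\le(W_j/\kappa)^{1/(p-j)}$. Apply Theorem 1 with $j=0$ if $p\le q$, and with $j=q-2$ otherwise.

**Optimality.** Let $q=\max(2,n-1)$. If $q=2$, take $T=1$. Otherwise, take $T\asymp N^{1/2}$ for $p\le q$, and $T\asymp N^{1/(p-q+2)}$ for $p>q$.

Form the disjoint union of one $3$-sphere of grade $0$ and of order $N/T^2$ copies of the complex of Appendix B.1, choosing the constants so that the size is at most $N$. Its $H_3$, denoted $\mathbb M$, is the sum of the interval $\square$ and $m\asymp NT^{q-2}$ cubes. In every case, $m^{1/p}\asymp N^\lambda$ and $T=O(m^{1/p})$.

Scale the integer grades by $\varepsilon=\eta\,m^{-1/p}$, with a constant $\eta>0$ small enough that $(T+1)\varepsilon<\frac12-\delta$. Let $\mathbb M'$ be the homology of the sphere alone. Both modules have $W_p\ge2^{-p}$, and $d_{\rm B}(\mathbb M,\mathbb M')\le\varepsilon/2$.

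At the center of $\square$, the descriptor $\phi_\delta$ equals $1$ for the interval $\square$ and $0$ for the small cubes. The two representations therefore take the values $1/(1+\eta^p)$ and $1$ there. So every Lipschitz constant is at least of order $1/\varepsilon\asymp N^\lambda$. ∎
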